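# APPROXIMATE CORE DETERMINING CLASSES: WORST-CASE SIZE AND DEPENDENCE ON THE OUTCOME MEASURE

Claude

*Autonomous unpublished manuscript*

A bipartite graph between $d$ unobserved events and finitely many observed outcomes restricts the distribution of the events through up to $2^d-2$ inequalities. Luo and Wang showed that the irredundant ones can be read off the graph, and suggested that far fewer might suffice if an error $\lambda$ is tolerated. We study how much this tolerance saves in the worst case over models with $d$ events, measuring error in total variation.

If the inequalities may be chosen with knowledge of the outcome measure, then for small $\lambda$ the binary logarithm of the number needed is
$$d\left[1-\tfrac12h(4\lambda/5)-\tfrac12h(8\lambda/5)\right]+O(\lambda^{7/6}d+\log d),$$
where $h$ is the binary entropy. The lower bound comes from an explicit model with $O(d^3)$ outcomes and holds for arbitrary valid linear inequalities. If the choice must be made from the graph alone, the number needed is $(1+(1-\lambda)\lambda^{\lambda/(1-\lambda)})^d$ up to a polynomial factor. For every fixed $\lambda\in(0,1)$ both numbers are exponential in $d$, and the second is exponentially larger than the first.

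*Keywords*: Core Determining Class, Inequality Selection, Lower Bound, Random Set

## 1. Introduction.

Suppose a model lists the outcomes that each unobserved event can produce, without saying which of them occurs. The distribution of the events is then partially identified, and its identified set is described by one inequality for each set of events. Luo and Wang (2016, hereafter LW) determine which of these inequalities are irredundant. For a connected graph and a positive outcome measure, their answer depends only on the graph.

The irredundant list can still be long. LW therefore propose to keep a smaller list that implies the other inequalities up to an error $\lambda$, and they analyze a selection procedure under a sparsity assumption. This leaves two questions. How much can a tolerance save when sparsity is not assumed? Can the smaller list still be chosen from the graph alone? Our results are worst-case statements over models with $d$ events.

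(1) We find the saving for small $\lambda$, including its second-order term. To first order, the number of inequalities falls from $2^d$ to $2^{d-\frac65\lambda d\log(1/\lambda)}$ as $\lambda\to0$ and $\lambda d\to\infty$. We construct a model in which no selection does better, and prove that every model allows this saving. This is our main result (Theorem 2).

(2) For lists chosen from the graph alone, we find the exponent for every $\lambda\in(0,1)$ (Theorem 1). The constant $6/5$ becomes $1/2$. We also show that ignoring the outcome measure costs an exponential factor at every fixed $\lambda\in(0,1)$ (Theorem 3).

(3) We show that exponentially many inequalities are needed at every fixed $\lambda<1$, even when the outcome measure is known. As $\lambda\to1$, the exponent per event is $(1-\lambda)^2$ up to a logarithmic factor (Theorem 4).

(4) The lower bounds in (1) and (3) apply to every polytope that contains the identified set, including one computed from data (Lemma 1 and Corollary 1).

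The closest work concerns $\lambda=0$. Galichon and Henry (2011) study core determining classes for models with multiple equilibria, and Chesher and Rosen (2012) remove many redundant inequalities. LW and Luo, Ponomarev and Wang (2025) characterize the smallest class. Li, Kédagni and Mourifié (2024) examine the consequences of preselecting inequalities in a misspecified model. Exponential bounds for approximating general convex bodies by polytopes are surveyed by Barvinok and Veomett (2006). We know of no earlier determination of the exponents studied here.

Several of our tools come from elsewhere. Theorem 1 is a reduction to a standard covering problem; compare Cooper, Ellis and Kahng (2002). Its exponent is the capacity of the Z-channel, and the same constant governs approximate exhaustive search in Esmer et al. (2022, 2023). Lemma 2 is a simple case of the $\varepsilon$-net theorem of Haussler and Welzl (1987), and Lemma 3 uses Katona's cycle argument. Lemma 4 follows the fingerprint method of Kleitman and Winston (1982). Feldman and Vondrák (2016) similarly remove variables with large marginal value before applying concentration.

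Section 2 gives the definitions. Section 3 treats classes chosen from the graph, and Section 4 treats classes that may depend on the outcome measure. Section 5 applies the results to selection from data, and Section 6 concludes. Proofs are in the appendices.

## 2. Approximate Core Determining Class.

Let $G=(\mathcal U,\mathcal Y,\varphi)$ be a finite bipartite graph with $d=|\mathcal U|\ge3$ events. Event $u$ can produce the outcomes in $\varphi(u)$, and $\varphi(A)=\bigcup_{u\in A}\varphi(u)$. Write $X_y$ for the set of events compatible with outcome $y$. Let $\mu$ be a probability measure on $\mathcal Y$. We keep the non-degeneracy condition of LW throughout.

**Assumption C.1.** *The graph $G$ is connected, and $\mu(y)>0$ for all $y$.*

For a probability vector $v$ on $\mathcal U$ and a set $A\subset\mathcal U$, put
$$f(A)=\mu(\varphi(A)),\qquad e_v(A)=v(A)-f(A).$$
By Artstein (1983), the identified set is $Q=\{v:e_v(A)\le0\text{ for all }A\}$. Its relaxation is
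$$Q\oplus\lambda=\{v:e_v(A)\le\lambda\text{ for all }A\}.$$
Both are subsets of the probability simplex, whose defining constraints we do not count. We say that a set $B$ *exposes* $v$ if $e_v(B)>0$.

**Definition 2.1.** *A class $\mathcal A\subset2^{\mathcal U}$ is $\lambda$-core determining for $(G,\mu)$ if every probability vector outside $Q\oplus\lambda$ is exposed by a member of $\mathcal A$. Let $s_\lambda(G,\mu)$ be the smallest size of such a class. Let $s_\lambda(G)$ be the smallest size of a class that has this property for all positive $\mu$ simultaneously. Taking maxima over models with $d$ events, set*
$$N(d,\lambda)=\max_{G,\mu}s_\lambda(G,\mu),\qquad N^\circ(d,\lambda)=\max_Gs_\lambda(G).$$

Theorem 1 of LW implies that $s_0(G,\mu)=s_0(G)$.

**Comment 2.1.** The number $\epsilon=\max_Ae_v(A)$ is the total variation distance from $v$ to $Q$. It is clearly a lower bound on that distance. Conversely, the max-flow min-cut theorem gives a flow of value $1-\epsilon$ from $v$ to $\mu$ along the edges of $G$. Assigning the unused mass of each outcome to any compatible event gives a point of $Q$ within distance $\epsilon$ of $v$.

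Allowing other linear inequalities saves at most a factor of $d-1$.

**Lemma 1.** *If a polytope $P$ is cut out of the simplex by $m$ linear inequalities and $Q\subset P\subset Q\oplus\lambda$, then $s_\lambda(G,\mu)\le(d-1)m$.*

Logarithms are to base 2, and $h(z)=-z\log z-(1-z)\log(1-z)$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## 3. Classes chosen from the graph.

Define
$$Z(\lambda)=\log\left(1+(1-\lambda)\lambda^{\lambda/(1-\lambda)}\right).$$

**Theorem 1.** *For all $d\ge3$ and $0<\lambda<1$,*
$$\log N^\circ(d,\lambda)=dZ(\lambda)+O(\log d).$$
*The lower bound is attained by the graph with one outcome for each nonempty set of events.*

For small $\lambda$ we have $Z(\lambda)=1-\frac12\lambda\log(1/\lambda)+O(\lambda)$.

The upper bound uses one observation. If $e_v(A)>\lambda$, then $A$ still exposes $v$ after we delete events of total $v$-mass at most $\lambda$. Adding events is unsafe when $\mu$ is unknown, because one new event might raise $f$ to 1. The next section shows that when $\mu$ is fixed, additions are cheap for almost every $A$.

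## 4. Classes that depend on the outcome measure.

### 4.1. Small tolerance.

Define
$$H(\lambda)=\tfrac12h(4\lambda/5)+\tfrac12h(8\lambda/5)=\tfrac65\lambda\log(1/\lambda)+O(\lambda).$$
The following model turns out to be asymptotically the hardest to approximate.

**Example 1.** Let $r$ be the even number in $\{d-2,d-1\}$. There is a set $\mathcal U_0$ of $r$ ordinary events. The remaining one or two events are called *wild*.

The outcomes are the nonempty subsets $T\subset\mathcal U_0$ with $|T|\le3$. Outcome $T$ is compatible with the members of $T$ and with the wild events.

To generate an outcome, make two independent uniform draws from $\mathcal U_0$ with probability $x$, and three with probability $1-x$. Let $T$ be the set of events drawn. The number $x$ is determined by
$$\frac{3+x}{4-2x}=\frac{\log(5/(8\lambda))}{\log(5/(4\lambda))}.\tag{4.1}$$
For small $\lambda$ the right side lies in $(3/4,1)$. Hence $0<x<1/3$, and Assumption C.1 holds.

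**Theorem 2.** *There is an absolute constant $\lambda_0>0$ such that the following hold for all $d\ge3$ and $0<\lambda\le\lambda_0$.*

*(1) In Example 1,*
$$\log s_\lambda(G,\mu)\ge d(1-H(\lambda))-O\big(\lambda^2\log(1/\lambda)\,d+\log d\big).$$

*(2) In every model with $d$ events,*
$$\log s_\lambda(G,\mu)\le d(1-H(\lambda))+O(\lambda^{7/6}d+\log d).$$

*In particular, if $\lambda\to0$ and $\lambda d\to\infty$, then*
$$d-\log N(d,\lambda)=\left(\tfrac65+o(1)\right)\lambda d\log(1/\lambda).$$

When $\lambda\to0$ and $\lambda d/\log d\to\infty$, the errors are $o(\lambda d)$. The theorem then also identifies the term of order $\lambda d$.

**Comment 4.1.** The constants arise as follows. Start from a uniformly random set $A$. Delete each member with probability $a$, and add each non-member with probability $2a$. To first order in $a$, an outcome compatible with $k$ events then accounts for an expected loss in $e_v$ of at most $a(1+(k-1)2^{-k})$ per unit of mass.

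This is largest at $k=2$ and $k=3$, where it equals $5a/4$. So a tolerance $\lambda$ pays for $a=4\lambda/5$. Example 1 mixes these two values of $k$ so that no other ratio of additions to deletions does better. The main task in part (2) is to make this average calculation valid for all but exponentially few sets $A$, in an arbitrary graph.

### 4.2. Arbitrary tolerance.

The gap between Theorems 1 and 2 persists beyond small $\lambda$.

**Theorem 3.** *For every $\lambda\in(0,1)$ there is $\gamma>0$ such that, for all sufficiently large $d$,*
$$N(d,\lambda)\le2^{(Z(\lambda)-\gamma)d}.$$

Thus, on the graph of Theorem 1, a class that works for all outcome measures must be exponentially larger than any single measure requires. Even so, $N(d,\lambda)$ remains exponential.

**Theorem 4.** *Let $0<\lambda<1$ and $\delta=1-\lambda$, and suppose $\delta d\ge9$. Then*
$$\frac{\delta^2d}{32}-1\le\ln N(d,\lambda)\le O\big(\delta^2\log(2/\delta)\,d+\log d\big).$$
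*The lower bound holds in a model with $O(d^2)$ outcomes.*

**Comment 4.2.** Polynomially many inequalities therefore cannot guarantee an error below $1-O(\sqrt{\log d/d})$. At $\lambda=1-d^{-1/2}$, Theorem 4 gives $N(d,\lambda)=d^{O(1)}$, whereas Theorem 1 gives $N^\circ(d,\lambda)=2^{\Theta(\sqrt d)}$.

## 5. Application to selection from data.

Lemma 1 places no restriction on how the polytope is obtained. Combining it with Theorem 2(1) gives the following.

**Corollary 1.** *Let $0<\lambda\le\lambda_0$. In Example 1, suppose a procedure uses data to produce a polytope $\widehat P$, cut out of the simplex by $\widehat m$ linear inequalities. On the event $Q\subset\widehat P\subset Q\oplus\lambda$,*
$$\log\widehat m\ge d(1-H(\lambda))-O\big(\lambda^2\log(1/\lambda)\,d+\log d\big).$$

With $n$ observations and about $2^d$ candidate inequalities, the relaxation in LW has order $\sqrt{d/n}$. Take $\lambda=\kappa\sqrt{d/n}$ for a fixed $\kappa>0$, and let $d\to\infty$.

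- If $n/d\to\infty$, a confidence polytope with this accuracy needs $2^{(1-o(1))d}$ inequalities.
- If $n\ge d^3$, it needs $2^d/d^{O(1)}$ inequalities, where the constant may depend on $\kappa$.

This does not conflict with Theorem 2 of LW, which assumes sparsity. It shows that sampling error alone does not make a small model possible.

## 6. Conclusion.

We determined the worst-case size of an approximate core determining class for small tolerance, through the second-order term of its exponent. We also determined the exponent at every tolerance when the class must be chosen from the graph. The comparison shows that independence from the outcome measure, which holds for exact classes, fails at every fixed tolerance in $(0,1)$.

We have not found the exact exponent of $N(d,\lambda)$ at a fixed $\lambda$, and the bounds in Theorem 4 differ by a logarithmic factor. Particular models may admit much smaller classes than the worst case.

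## 7. References.

Artstein, Z. (1983). Distributions of random sets and random selections. *Israel Journal of Mathematics*, 46, 313–324.

Barvinok, A., Veomett, E. (2006). The computational complexity of convex bodies. arXiv:math/0610325.

Chesher, A., Rosen, A. (2012). Simultaneous equations models for discrete outcomes: coherence, completeness, and identification. cemmap working paper CWP21/12.

Cooper, J., Ellis, R., Kahng, A. (2002). Asymmetric binary covering codes. *Journal of Combinatorial Theory A*, 100, 232–249.

Esmer, B. C., Kulik, A., Marx, D., Neuen, D., Sharma, R. (2022). Faster exponential-time approximation algorithms using approximate monotone local search. *ESA 2022*.

Esmer, B. C., Kulik, A., Marx, D., Neuen, D., Sharma, R. (2023). Approximate monotone local search for weighted problems. *IPEC 2023*.

Feldman, V., Vondrák, J. (2016). Optimal bounds on approximation of submodular and XOS functions by juntas. *SIAM Journal on Computing*, 45, 1129–1170.

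Galichon, A., Henry, M. (2011). Set identification in models with multiple equilibria. *Review of Economic Studies*, 78, 1264–1298.

Haussler, D., Welzl, E. (1987). ε-nets and simplex range queries. *Discrete and Computational Geometry*, 2, 127–151.

Kleitman, D., Winston, K. (1982). On the number of graphs without 4-cycles. *Discrete Mathematics*, 41, 167–172.

Li, L., Kédagni, D., Mourifié, I. (2024). Discordant relaxations of misspecified models. *Quantitative Economics*, 15. arXiv:2012.11679.

Luo, Y., Ponomarev, K., Wang, H. (2025). Selecting inequalities for sharp identification in models with set-valued predictions. Working paper.

Luo, Y., Wang, H. (2016). Core determining class: construction, approximation and inference. Working paper, version of December 15.

McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics 1989*, 148–188.

## 8. Appendix A: Proofs in Sections 2 and 3.

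We repeatedly use the estimate
$$\log\binom pq=p\,h(q/p)+O(\log d)\qquad(0\le q\le p\le d).\tag{8.1}$$
It remains valid if $p$ and $q$ on the right are changed by bounded amounts within this range. This is because $p\,h(q/p)=p\log p-q\log q-(p-q)\log(p-q)$.

**Proof of Lemma 1.** Let $g\cdot v\le c$ be one of the inequalities defining $P$. Subtracting a constant from $g$ and $c$, we may assume $\min g=0$. Assign the mass of each outcome $y$ to an event that maximizes $g$ on $X_y$. The resulting vector lies in $Q\subset P$, so
$$c\ge\sum_y\mu(y)\max_{u\in X_y}g(u)=\int_0^\infty f(\{g>t\})\,dt.$$
Also $g\cdot v=\int_0^\infty v(\{g>t\})\,dt$. Hence any $v$ that violates the inequality is exposed by one of at most $d-1$ level sets of $g$. Collecting these sets over all $m$ inequalities gives the required class. □

**Lemma 2.** *Let $g:2^{\mathcal U}\to\mathbb R$, let $\pi$ be a distribution on $2^{\mathcal U}$, and let $0<p\le1$. There is a class of $O(d^2/p)$ sets that meets every family of the form*
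$$\{B:z(B)>g(B)+\tau\},\qquad z\in\mathbb R^{\mathcal U},\ \tau\in\mathbb R,$$
*whose $\pi$-measure is at least $p$.*

**Proof.** These families are traces of half-spaces on the $2^d$ points $(1_B,g(B))\in\mathbb R^{d+1}$. Such half-spaces have VC dimension $d+2$. By the Sauer–Shelah lemma, there are at most $(2^d+1)^{d+2}\le2^{(d+1)(d+2)}$ traces.

Draw $\lceil(d+1)(d+2)/p\rceil$ sets independently from $\pi$. A given family of measure at least $p$ is missed with probability at most $e^{-(d+1)(d+2)}$. A union bound finishes the proof. □

**Lemma 3.** *Let $v$ be a probability vector, let $|A|=a\ge1$, and let $0\le b\le a$. At least $\binom ab/a$ of the $b$-element sets $B\subset A$ satisfy $v(A\setminus B)\le1-b/a$.*

**Proof.** In any cyclic ordering of $A$, the $a$ arcs of length $a-b$ have average mass at most $1-b/a$. So at least one of them has at most this mass. A random arc in a random ordering is a uniformly distributed subset of size $a-b$. □

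**Proof of Theorem 1.** Put
$$\zeta=(1-\lambda)\lambda^{\lambda/(1-\lambda)},\qquad R(x,\lambda)=h((1-\lambda)x)-xh(\lambda).$$
With $z=(1-\lambda)x$, we have $R=h(z)+z\log\zeta$. This is strictly concave, with maximum $\log(1+\zeta)=Z(\lambda)$ at $z=\zeta/(1+\zeta)$. Since $\zeta<1-\lambda$, the corresponding $x^*$ lies in $(0,1)$.

For $1\le a<d$, let $b=\lceil(1-\lambda)a\rceil$ and $M_a=\binom db/\binom ab$. By (8.1),
$$\log M_a=dR(a/d,\lambda)+O(\log d).$$
It therefore suffices to prove
$$\max_aM_a\le N^\circ(d,\lambda)\le O(d^4)\max_aM_a.$$

*Upper bound.* Apply Lemma 2 with $g=0$, with $\pi$ uniform on the $b$-element sets, and with $p=1/(aM_a)$. This gives a class $\mathcal A_a$ of size $O(d^3M_a)$ that does not depend on the model.

Suppose $e_v(A)=t>\lambda$. Then $1\le a=|A|<d$. Define $z=v$ on $A$ and $z=-2$ elsewhere. By Lemma 3, the family $\{B:z(B)>v(A)-t\}$ has $\pi$-measure at least $p$, so it contains some $B\in\mathcal A_a$.

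Since $t\le1$, this $B$ is a subset of $A$. Hence $v(B)>v(A)-t=f(A)\ge f(B)$, and $B$ exposes $v$. The class $\bigcup_a\mathcal A_a$ therefore works for every model.

*Lower bound.* Take one outcome $y_X$ for each nonempty $X\subset\mathcal U$, compatible with exactly the events in $X$. Fix a set $A$ of size $a$. Choose $\lambda'\in(\lambda,1)$ so close to $\lambda$ that every integer greater than $(1-\lambda')a$ is at least $b$.

Give mass $1-\lambda'$ to $y_{\mathcal U}$ and mass $\lambda'$ to $y_{\mathcal U\setminus A}$. Let $v$ be uniform on $A$. Then $e_v(A)=\lambda'$. Every $B\not\subset A$ has $f(B)=1$, and every nonempty $B\subset A$ has $f(B)=1-\lambda'$. So a set that exposes $v$ is a subset of $A$ with at least $b$ elements.

To make the outcome measure positive, take any positive $\mu'$ and any $v'$ in its identified set. Replace $(\mu,v)$ by $(1-\epsilon)(\mu,v)+\epsilon(\mu',v')$. This creates no new exposing sets, and $e_v(A)>\lambda$ still holds when $\epsilon$ is small.

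A class that works for all positive measures must therefore contain, inside every $a$-element set, a set of size at least $b$. Each member serves at most $\binom{d-b}{a-b}$ such sets. The class thus has at least $\binom da/\binom{d-b}{a-b}=M_a$ members. □

## 9. Appendix B: Proofs in Section 4.

**Proof of Theorem 2(1).** A set containing a wild event has $f=1$ and exposes nothing. For $B\subset\mathcal U_0$ we have $f(B)=F(|B|/r)$, where
$$F(z)=1-x(1-z)^2-(1-x)(1-z)^3.$$
On $[0,1]$, $-6\le F''\le0$. Also $F(1/2)=(7-x)/8$. Define
$$P=\tfrac12F'(1/2)=\frac{3+x}{8},\qquad D=F(1/2)-P=\frac{2-x}{4}.$$
Then $P,D\ge1/4$ and $2P+D=5/4$.

*Step 1: test vectors.* Put $\lambda'=\lambda+\lambda^2$. For each $A\subset\mathcal U_0$ of size $r/2$, let $v_A$ spread mass $F(1/2)+\lambda'$ uniformly over $A$, with the remaining mass on a wild event. This is a probability vector when $\lambda'<1/8$. Since $e_{v_A}(A)=\lambda'>\lambda$, every $\lambda$-core determining class must expose $v_A$.

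*Step 2: exposing sets are close to $A$.* For $B\subset\mathcal U_0$, write
$$\alpha=2|A\setminus B|/r,\qquad\beta=2|B\setminus A|/r.$$
Then $-e_{v_A}(B)$ equals
$$W(\alpha,\beta)=F\left(\frac{1-\alpha+\beta}{2}\right)-(F(1/2)+\lambda')(1-\alpha).$$
This function is concave on $[0,1]^2$. Taylor's theorem gives
$$W(\alpha,\beta)\ge D\alpha+P\beta-\lambda'-\tfrac34(\beta-\alpha)^2.$$

Let $\Lambda=\lambda+20\lambda^2$. At both $(\Lambda/D,0)$ and $(0,\Lambda/P)$ we have $W\ge19\lambda^2-12\Lambda^2\ge0$ for small $\lambda$. Direct evaluation gives $W(1,0)=0$, $W(1,1)>0$ and $W(0,1)>0$.

These five points are the vertices of the polygon $\{(\alpha,\beta)\in[0,1]^2:D\alpha+P\beta\ge\Lambda\}$. By concavity, $W\ge0$ throughout it. Therefore $B$ can expose $v_A$ only if
$$D\alpha+P\beta<\Lambda.\tag{9.1}$$
In particular, $\alpha,\beta\le5\lambda$.

*Step 3: counting.* Fix a set $B$ that exposes some $v_A$. Both $|B|$ and $r-|B|$ are at most $(1+5\lambda)r/2$. Put $\ell(z)=z\log(e/z)$, with $\ell(0)=0$. Using $\binom pq\le(ep/q)^q$, the number of sets $A$ with a given pair $(\alpha,\beta)$ satisfying (9.1) is at most
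$$\binom{|B|}{\beta r/2}\binom{r-|B|}{\alpha r/2}\le2^{\frac r2\left(\ell(\alpha)+\ell(\beta)+O(\lambda^2)\right)}.$$

Set $\alpha_0=4\lambda/5$ and $\beta_0=8\lambda/5$, so that $D\alpha_0+P\beta_0=\lambda$. Since $\ell'(z)=\log(1/z)$, equation (4.1) says that
$$\frac{\ell'(\alpha_0)}{D}=\frac{\ell'(\beta_0)}{P}=:\theta=O(\log(1/\lambda)).$$
Concavity of $\ell$ and (9.1) now give
$$\ell(\alpha)+\ell(\beta)\le\ell(\alpha_0)+\ell(\beta_0)+\theta(\Lambda-\lambda)=2H(\lambda)+O(\lambda^2\log(1/\lambda)).$$
The last step uses $\ell(z)=h(z)+O(z^2)$.

There are at most $(r+1)^2$ pairs $(\alpha,\beta)$. So a single $B$ exposes at most
$$(r+1)^2\,2^{r\left(H(\lambda)+O(\lambda^2\log(1/\lambda))\right)}$$
of the $\binom r{r/2}\ge2^r/(r+1)$ test vectors. Dividing proves the bound. □

The upper bounds use the following *probing procedure*. Fix a model, an ordering of its events, and $K>0$. Given a set $A$, start with $S=\emptyset$. While some unprobed event $u$ satisfies
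$$\mu(\varphi(u)\setminus\varphi(S))>K/d,$$
probe the first such event: check whether $u\in A$, and if so add it to $S$. Let $V$ be the set of events still unprobed at the end.

**Lemma 4.** *(i) We have $S=A\setminus V$ and $|S|\le d/K$. For every $u\in V$,*
$$\mu(\varphi(u)\setminus\varphi(S))\le K/d.$$

*(ii) Suppose $A$ contains each event independently with probability $q$. Conditional on the probes and their answers, the events in $V$ still belong to $A$ independently with probability $q$. The probability of more than $t$ probes is at most $\Pr\{\mathrm{Bin}(\lfloor t\rfloor,q)\le d/K\}$.*

**Proof.** Each positive answer raises $f(S)$ by more than $K/d$, and $f\le1$. Together with the stopping rule, this proves (i).

Each probe is determined by earlier answers and inspects a new coordinate, which gives the independence in (ii). If there are more than $t$ probes, the first $\lfloor t\rfloor$ of them contain at most $d/K$ positive answers. □

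**Proof of Theorem 2(2).** If $\lambda<1/d$, then $dH(\lambda)=O(\log d)$ and the bound $2^d$ suffices. So assume $1/d\le\lambda\le\lambda_0$. Put
$$\eta=\lambda^{1/5},\qquad K=1/\eta,\qquad k_0=\lceil2\log(1/\eta)\rceil.$$

*Step 1: a concentrated statistic.* Run the probing procedure on a uniformly random set $A$. Call an outcome *live* if it is not in $\varphi(S)$. For a live outcome $y$, write
$$k_y=|X_y\cap V|,\qquad j_y=|X_y\cap A|=|X_y\cap V\cap A|.$$
Summing the bound in Lemma 4(i) over $u\in V$ gives
$$\sum_{y\text{ live}}\mu(y)k_y\le K.\tag{9.2}$$

For each live $y$, partition $X_y\cap V$ into groups, by a rule that depends only on the probes and answers. Use a single group if $k_y\le2k_0$. Otherwise use groups with sizes between $k_0$ and $2k_0$. Define
$$\Psi(A)=f(S)+\sum_{y\text{ live}}\mu(y)\Big[\,2\sum_{\text{groups }T\text{ of }y}|T|\,1\{T\cap A=\emptyset\}+1\{j_y\ge2\}\Big].$$

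Condition on the probes and answers. If $k_y=k\le2k_0$, the expression in brackets has mean
$$2k2^{-k}+1-(k+1)2^{-k}=1+(k-1)2^{-k}\le5/4.$$
If $k_y>2k_0$, its mean is at most $1+2k_y2^{-k_0}\le1+2k_y\eta^2$. The outcomes that are not live have total mass $f(S)$. By (9.2), the conditional mean of $\Psi$ is therefore at most $5/4+2\eta$.

Changing whether one $u\in V$ belongs to $A$ affects one group in each live outcome compatible with $u$. By Lemma 4(i), it changes $\Psi$ by at most $(4k_0+1)K/d$.

McDiarmid's inequality (1989) states that a function of independent variables with bounded differences $c_i$ exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum c_i^2)$. Applying it conditionally and averaging gives
$$\Pr\{\Psi(A)>5/4+3\eta\}\le\exp\left(-\frac{2\eta^4d}{(4k_0+1)^2}\right).$$

Call $A$ *regular* if all three of the following hold:

- $\Psi(A)\le5/4+3\eta$;
- at most $4\eta d$ events are probed;
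- $\big||A|-d/2\big|\le\eta d$.

By Lemma 4(ii) and Hoeffding's inequality, the last two conditions fail with probabilities at most $e^{-c\eta d}$ and $2e^{-2\eta^2d}$, for an absolute constant $c>0$. Here $\eta^4=\lambda^{4/5}$, while $k_0=O(\log(1/\lambda))$ and $H(\lambda)=O(\lambda\log(1/\lambda))$. For sufficiently small $\lambda_0$, the number of irregular sets is thus at most
$$4\cdot2^{d(1-H(\lambda))}.\tag{9.3}$$

*Step 2: perturbing a regular set.* Suppose $A$ is regular and $e_v(A)>\lambda$. Both $n_-=|V\cap A|$ and $n_+=|V\setminus A|$ are at least $(1/2-5\eta)d$. Put
$$a=\tfrac45\lambda(1-5\eta).$$
Form $B$ from $A$ by deleting a uniformly random set of $\lfloor an_-\rfloor$ events in $V\cap A$. Independently, add a uniformly random set of $\lfloor2an_+\rfloor$ events in $V\setminus A$. Let $\alpha\le a$ and $\beta\le2a$ be the resulting deletion and addition probabilities for a single event.

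Since $\mathbb Ev(B)\ge(1-\alpha)v(A)$, we have
$$\mathbb Ee_v(B)\ge(1-\alpha)e_v(A)-\sum_y\mu(y)\psi_y,$$
where
$$\psi_y=\Pr\{y\in\varphi(B)\}-(1-\alpha)1\{y\in\varphi(A)\}.$$
There are three cases.

- If $y$ is not live, or if it is live and $j_y\ge2$, then $\psi_y\le\alpha\le a$.
- If $y$ is live and $j_y=0$, a union bound gives $\psi_y\le\beta k_y\le2ak_y$.
- If $y$ is live and $j_y=1$, then $\Pr\{y\notin\varphi(B)\}\ge\alpha(1-\beta k_y)$. Hence $\psi_y\le\alpha\beta k_y\le2a^2k_y$.

When $j_y=0$, all groups of $y$ miss $A$. Using (9.2) and $2aK\le\eta$, we obtain
$$\sum_y\mu(y)\psi_y\le a\Psi(A)+2a^2K\le a(5/4+4\eta).$$
Since $\lambda\le\eta$, it follows that
$$\mathbb Ee_v(B)\ge\lambda-a(5/4+5\eta)=\lambda\big[1-(1-5\eta)(1+4\eta)\big]\ge\eta\lambda\ge d^{-2}.$$
As $e_v\le1$, the set $B$ exposes $v$ with probability at least $d^{-2}$.

*Step 3: selecting the class.* The random set $B$ is uniform over $\binom{n_-}{\lfloor an_-\rfloor}\binom{n_+}{\lfloor2an_+\rfloor}$ distinct sets. By (8.1), the logarithm of the number of sets exposing $v$ is at least
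$$(1/2-5\eta)d\,\big(h(a)+h(2a)\big)-O(\log d)\ge(1-15\eta)dH(\lambda)-O(\log d).$$
The last inequality uses concavity of $h$.

Apply Lemma 2 with $g=f$ and $\p$ replaced by the uniform distribution on $2^{\mathcal U}$ in the role of $\pi$. We get a class of size
$$2^{d-(1-15\eta)dH(\lambda)+O(\log d)}$$
that exposes every $v$ for which some regular $A$ has $e_v(A)>\lambda$. Adding all irregular sets makes the class $\lambda$-core determining. The claim follows from (9.3) and $\eta H(\lambda)=O(\lambda^{7/6})$.

The last assertion of the theorem follows because $\log d=o(\lambda d\log(1/\lambda))$ when $\lambda\to0$ and $\lambda d\to\infty$. □

**Proof of Theorem 3.** Constants in this proof may depend on $\lambda$. Use $R$ and $x^*$ from the proof of Theorem 1, and fix $0<x_1<x^*<x_2<1$.

Suppose $e_v(A)>\lambda$, and write $a=|A|=xd$. If $x\notin[x_1,x_2]$, the class $\mathcal A_a$ from that proof exposes $v$. By strict concavity of $R$, its exponent is bounded strictly below $Z(\lambda)$. It remains to treat $x\in[x_1,x_2]$.

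Put
$$\sigma=(1-x_2)/2,\qquad q_0=(1-\lambda)x_1,\qquad K=2/(\sigma q_0).$$
Call a set *slow* if the probing procedure makes more than $\sigma d$ probes on it.

For an integer $b\in[q_0d,x_2d]$, apply Lemma 4(ii) with $q=b/d$. Hoeffding's inequality shows that the random set is slow with exponentially small probability. It has size exactly $b$ with probability at least $1/(d+1)$. Hence there is $c>0$, depending only on $\lambda$, such that at most $2^{-cd}\binom db$ sets of size $b$ are slow when $d$ is large.

Let $\beta>0$ be a small constant, and put $\lambda_1=\lambda-K\beta$ and $b=\lceil(1-\lambda_1)a\rceil$. Then $b\in[q_0d,x_2d]$. By Lemma 3, at least $\binom ab/a$ sets $B\subset A$ of size $b$ have $e_v(B)>K\beta$.

*Case 1: at least half of these sets are slow.* Apply Lemma 2 with $g=f$ and $\pi$ uniform on the slow $b$-element sets. All $v$ falling in this case, for this value of $a$, are exposed by a class whose logarithmic size, divided by $d$, is at most
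$$R(x,\lambda_1)-c+o(1)\le Z(\lambda)+O(\beta)-c+o(1).$$

*Case 2: at least half are not slow.* Since $|\mathcal U\setminus A|\ge2\sigma d$, each such $B$ leaves at least $\sigma d$ unprobed events outside $A$. By Lemma 4(i), adding any set $T$ of $\lfloor\beta d\rfloor$ of these events raises $f$ by at most $K\beta$. So $B\cup T$ exposes $v$.

Distinct pairs $(B,T)$ give distinct sets, because $(B\cup T)\cap A=B$. There are therefore at least
$$\frac1{2a}\binom ab\binom{\lceil\sigma d\rceil}{\lfloor\beta d\rfloor}$$
exposing sets of size $b+\lfloor\beta d\rfloor$. Apply Lemma 2 with $\pi$ uniform on sets of that size. The resulting class has exponent at most
$$h((1-\lambda_1)x+\beta)-xh(\lambda_1)-\beta\log(\sigma/\beta)+o(1),$$
which is at most $Z(\lambda)+O(\beta)-\beta\log(\sigma/\beta)+o(1)$.

For a sufficiently small fixed $\beta$, the exponents in both cases are bounded strictly below $Z(\lambda)$, uniformly in $x\in[x_1,x_2]$. The union of the $O(d)$ classes constructed proves the theorem. □

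**Proof of Theorem 4.** *Lower bound.* Take $r=d-1$ ordinary events and one wild event compatible with every outcome. One outcome, of mass $\delta/4$, is compatible with all events. The other outcomes are the nonempty sets of at most two ordinary events, each compatible with its members. Distribute the remaining mass among them according to two independent uniform draws. A nonempty set $B$ of $br$ ordinary events then has
$$f(B)=\delta/4+(1-\delta/4)(2b-b^2).$$

Draw $a=\lfloor\delta r/8\rfloor\ge1$ ordinary events independently and uniformly. Let $v$ be $1-\delta/4$ times their empirical distribution, with mass $\delta/4$ on the wild event. The set $A$ of events drawn has $f(A)\le\delta/2$. Hence $e_v(A)\ge1-3\delta/4>\lambda$.

Only nonempty sets of ordinary events can expose $v$. Fix such a set $B$, and let $\widehat b$ be the fraction of the draws that fall in it. If $B$ exposes $v$, then
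$$\widehat b-b>b(1-b)+\delta/4.$$
A centered Bernoulli$(b)$ variable $\xi$ satisfies $\mathbb Ee^\xi\le1+\mathbb E\xi^2\le e^{b(1-b)}$. By Markov's inequality, $B$ exposes $v$ with probability at most $e^{-a\delta/4}$. Every $\lambda$-core determining class therefore has at least
$$e^{a\delta/4}\ge e^{\delta^2d/32-1}$$
members.

*Upper bound.* We may assume $\delta\le1/100$, since otherwise the bound $2^d$ suffices. Fix a model and any finitely supported distribution on vectors $v\notin Q\oplus\lambda$. For each such $v$, choose $A$ with $e_v(A)>\lambda$. Then $v(A)>1-\delta$ and $f(A)<\delta$.

Let $L=\{u:\Pr(u\in A)\ge8\delta\}$. Each outcome in $\varphi(L)$ belongs to $\varphi(A)$ with probability at least $8\delta$. Thus $8\delta f(L)\le\mathbb Ef(A)\le\delta$, and $f(L)\le1/8$. If $\Pr\{v(L)>1/8\}\ge1/4$, then $L$ exposes $v$ with probability at least $1/4$.

Otherwise, use $\mathbb E|A\setminus L|\le8\delta d$ and Markov's inequality. With probability at least $1/4$, both
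$$|A\setminus L|\le16\delta d\qquad\text{and}\qquad v(A\setminus L)\ge1/2.$$
On this event, let $B$ consist of the $\lceil2\delta|A\setminus L|\rceil$ events of largest $v$-mass in $A\setminus L$. Then $v(B)\ge\delta>f(B)$ and $|B|\le32\delta^2d+1$. The number of sets this small is at most
$$M=(d+1)2^{h(32\delta^2)d}.$$

In either case, some fixed set exposes $v$ with probability at least $1/(4M)$. There are only finitely many possible families of exposing sets, so the finite minimax theorem applies. It gives a distribution $\pi$ on sets under which every $v\notin Q\oplus\lambda$ is exposed with probability at least $1/(4M)$.

Lemma 2 now yields a $\lambda$-core determining class of size $O(d^2M)$. Finally, $h(32\delta^2)=O(\delta^2\log(2/\delta))$. □
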